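\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\Sws}{S_{\mathrm{ws}}}
\newcommand{\Sne}{S_{\mathrm{ne}}}
\newcommand{\TV}{\mathrm{TV}}

\title{On Sparse Discretization for Games with Small Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many mixed strategies a discretization must offer each
player if all we know about a game is that every payoff is a sum of terms
involving at most $d$ other players. Regret is measured against each player's
true payoff range. There is a bound independent of the numbers of players,
neighbors and terms. For two-action games and a grid shared by all players, we
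determine the best such bound, including its leading constant. For fixed
$\epsilon<1/2$ and $d\to\infty$, the smallest grid that contains an
$\epsilon$-Nash equilibrium of every such game has
$(1+o(1))\,d\arcsin(1-2\epsilon)/\arcsin(2\epsilon)$ points. For
well-supported equilibria and fixed $\epsilon<1$, it has
$(1+o(1))\,\pi d/(2\arcsin\epsilon)$ points. The paper has four further
results on two-action games with $d\ge2$: (1) a Chebyshev grid of the latter
size accounts for every exact equilibrium; (2) exactly $d+2$ points are needed
for a nontrivial well-supported guarantee; (3) a uniform grid needs
$\Theta(d^2/\epsilon)$ points for well-supported equilibria; and (4) finding an
$\epsilon$-well-supported equilibrium is PPAD-hard for every fixed
$\epsilon<1$, already when $d=2$.
\end{abstract}

\section{Introduction}

Much of the work on approximate Nash equilibria over the last twenty-five
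years starts by restricting the players to a finite grid of mixed strategies
\citep[see, e.g.,][]{KLS,LMM,Ortiz,OI,BBP,AB}. The size of the grid then
controls the cost of the search. (This section is informal.
Sections~\ref{sec:prelim} and~\ref{sec:schemes} contain the definitions.)

\citet{Ortiz} introduced \emph{graphical multi-hypermatrix games (GMhGs)}, in
which each payoff is a sum of tables indexed by cliques of players. He proved
that rounding any exact equilibrium to a uniform grid gives an approximate
one. His grid size is proportional to a weighted \emph{sum of the ranges of
the tables}. This sum can be far larger than the range of the payoff itself,
because the tables need not reach their extremes together. As he points out,
the true range is NP-hard to compute.

The question of this paper is the following. \emph{Suppose we know only that
each table involves its owner and at most $d$ other players, and we want every
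player's regret to be at most an $\epsilon$ fraction of that player's true
range. What is the best grid?} We call $d$ the \emph{order} of the game.
Poly-matrix games have order one.

For two-action games and a grid shared by all players, the table gives the
number of grid points that is necessary and sufficient.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
Guarantee & Best grid & Uniform grid\\\hline
every equilibrium can be rounded
 & $\sim\dfrac{\pi d}{2\arcsin\epsilon}$ & $\Theta(d^2/\epsilon)$\\
some $\epsilon$-well-supported equilibrium
 & $\sim\dfrac{\pi d}{2\arcsin\epsilon}$ & $\Theta(d^2/\epsilon)$\\
some $\epsilon$-Nash equilibrium
 & $\sim\dfrac{d\arcsin(1-2\epsilon)}{\arcsin(2\epsilon)}$
 & $\Theta(\min\{d^2/\epsilon,\;d/\epsilon^{3/2}\})$
\end{tabular}
\end{center}
The middle column is for fixed $\epsilon$ and $d\to\infty$. The first two rows
assume $d\ge2$ and $\epsilon<1$, and rounding may not enlarge supports. The
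last row assumes $\epsilon<1/2$. Its last entry assumes further that
$\epsilon\le1/10$ and that $d$ exceeds an absolute constant.

The upper bounds rest on two classical inequalities for polynomials. The main
technical contribution is the construction behind the lower bounds. Given a
grid with a gap that a bounded polynomial of degree $d$ can detect, it
produces a game of order $d$ with no approximate equilibrium \emph{anywhere}
on the grid. The paper also gives a hardness result that follows from one part
of the construction, extends the bounds on the best grid to any fixed number
of actions up to constant factors, and ends with open problems.

\section{Motivation}

This section places the question among earlier results and identifies the
ideas that the proofs borrow.

\subsection{Grid Sizes: State of Affairs}

\citet{KLS} used a uniform grid of size exponential in the neighborhood size
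$k$. \citet{Ortiz} reduced this to $O(mk/\epsilon)$ steps for $m$ actions. For
GMhGs and absolute regret $\epsilon$, his bound is
\begin{equation}\label{eq:ortiz}
O\Bigl(\frac m\epsilon\,\max_i\sum_{C}R_{i,C}\,(|C|-1)\Bigr),
\end{equation}
where $R_{i,C}$ is the range of player $i$'s table on clique $C$. The
algorithms of \citet{OI} use the same parameter. By sampling, \citet{BBP}
showed that $O(\log(mn/\epsilon)/\epsilon^2)$ steps suffice for the existence
of an $\epsilon$-Nash equilibrium in any $n$-player game.

None of these bounds stays finite on the games of order two with payoffs in
$[0,1]$. To see this for~\eqref{eq:ortiz}, let the actions be $\pm1$, let $H$
be an $h\times h$ Hadamard matrix, and give player $0$ the payoff
\[
\tfrac12+\tfrac12\,h^{-3/2}\,x_0\sum_{j,l=1}^{h}H_{jl}\,x_j\,x_{h+l}\in[0,1].
\]
In any representation by cliques of size at most three, the monomial
$x_0x_jx_{h+l}$ forces its table to have range at least $h^{-3/2}$. So the
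ranges sum to at least $\sqrt h$.

The closest earlier lower bound is due to \citet{AB}. They use players who
observe subsets of other players to show that a coarse uniform grid can miss
all approximate equilibria \emph{adjacent to} the exact one. Their game still
has approximate equilibria elsewhere on the grid. We borrow their observers,
and add a feedback circuit that excludes the rest of the grid.

\citet{Ortiz} asks whether one can dispense with uniform spacing, and whether
it helps to seek just one equilibrium. The table answers both questions in
terms of the order. Non-uniform spacing saves a factor of order $d$ in
accounting for all equilibria. On the best grid, settling for one
$\epsilon$-Nash equilibrium saves only a constant factor, which tends to $2$
as $\epsilon\to0$. On the uniform grid it saves a factor of order $d$ for
small fixed $\epsilon$.

\subsection{A Caveat: Small Cliques vs.\ Small Neighborhoods}

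Our lower bounds concern the worst case over all games of a given order. The
games have very many players and large neighborhoods, and we make no attempt
to economize on either. When $n$, $k$ or the sum in~\eqref{eq:ortiz} is small,
the earlier bounds can be better than ours.

\subsection{``Which ingredients are known?''}

Lemma~\ref{lem:diff} below is essentially known, and we prove it for
completeness. Its first part is the standard extension of Markov's inequality
to convex sets. On the Boolean cube, it corresponds to the bound of
\citet{FHKL} on the sum of $L_1$ influences. Its second part bounds the
distance of \citet{Dubiner} on a product of simplices; see \citet{BLW}.

The \textsc{purify} gate, and its use to run many copies of a circuit on
unreliable inputs, are due to \citet{DFHM22}, who build on the averaging idea
of \citet{DGP}. Representing a bit by a group of players follows
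\citet{DFHM23}. The smoothed responses of Lemma~\ref{lem:smooth} are in the
spirit of \citet{MP}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

There are $n$ players, each with $m\ge2$ actions. A joint mixed strategy is
written $p=(p_i,p_{-i})$. For distributions $u,v$ on the actions, let
\[
\TV(u,v)\equiv\tfrac12\sum_x|u(x)-v(x)|,\qquad
\rho(u,v)\equiv2\arccos\sum_x\sqrt{u(x)v(x)} .
\]
If $m=2$, the actions are $0$ and $1$, and we identify a mixed strategy with
the probability $z$ of action $1$. Its \emph{angle} is
$\theta(z)\equiv\arccos(1-2z)\in[0,\pi]$. Thus $z=\sin^2(\theta(z)/2)$,
$\sin\theta(z)=2\sqrt{z(1-z)}$, and $\rho(z,z')=|\theta(z)-\theta(z')|$.

\subsection{Graphical Multi-hypermatrix Games}

\begin{definition}
In a \emph{GMhG} \citep{Ortiz}, each player $i$ has a family $\mathcal C_i$ of
sets of players, called \emph{cliques}, all containing $i$. The payoff $M_i$
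is a sum over $C\in\mathcal C_i$ of real-valued functions of the actions of
the players in $C$. The game has \emph{order $d$} if every clique has at most
$d+1$ members. The \emph{range} of player $i$ is
$R_i\equiv\max M_i-\min M_i$.
\end{definition}

\subsection{Solution Concepts}

Payoffs extend to mixed strategies by expectation.

\begin{definition}
A joint mixed strategy $p$ is an \emph{$\epsilon$-Nash equilibrium
($\epsilon$-NE)} if $M_i(y,p_{-i})-M_i(p)\le\epsilon R_i$ for all players $i$
and actions $y$. It is an \emph{$\epsilon$-well-supported Nash equilibrium
($\epsilon$-WSNE)} if $M_i(y,p_{-i})-M_i(x,p_{-i})\le\epsilon R_i$ for all $i$
and $y$, and all $x$ with $p_i(x)>0$.
\end{definition}

These are the usual notions after rescaling each player's total payoff to
$[0,1]$. Every $\epsilon$-WSNE is an $\epsilon$-NE, and every $p$ is a
$1$-WSNE. The games in our lower bounds have payoffs in $[0,1]$, and those
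bounds remain true with $\epsilon$ in place of $\epsilon R_i$.

\section{Discretization Schemes}\label{sec:schemes}

\begin{definition}
A \emph{grid} is a finite set $\Gamma$ of mixed strategies. A joint mixed
strategy $q$ is \emph{on} $\Gamma$ if every $q_i\in\Gamma$. The grid is
\emph{$(d,\epsilon)$-sufficient for NE} (respectively, \emph{for WSNE}) if
every game of order $d$, with any number of players, has an $\epsilon$-NE
(respectively, an $\epsilon$-WSNE) on it. For $m=2$, let $\Sne(d,\epsilon)$
and $\Sws(d,\epsilon)$ be the least sizes of such grids.
\end{definition}

The \emph{uniform grid with $s$ steps} consists of the mixed strategies whose
probabilities are multiples of $1/s$. For $m=2$, the \emph{Chebyshev grid with
$s$ steps} is $\{\sin^2(\pi j/(2s)):j=0,\dots,s\}$. Its angles are equally
spaced.

A \emph{rounding} of $p$ is any $q$ on the grid such that each $q_i$ is
supported within the support of $p_i$. Suppose that every exact equilibrium of
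every game of order $d$ has a rounding that is an $\epsilon$-NE. Then the grid
is $(d,\epsilon)$-sufficient for WSNE. Indeed, take an equilibrium $p$. For
each $i$ and each $x$ with $p_i(x)>0$, add a player who has $i$'s payoff
function, affects nobody, and plays $x$. This is an equilibrium of the
enlarged game. Rounding leaves the new players pure, and their $\epsilon$-NE
conditions imply the $\epsilon$-WSNE conditions of the old players. Hence our
lower bounds for WSNE also apply to the task of rounding every equilibrium.

\section{Sparse Discretization}

The first theorem replaces the sum in~\eqref{eq:ortiz} by a function of the
order alone. Neither the grids nor the rounding rules use the ranges $R_i$, so
it does not matter that these are hard to compute. Proofs are in the
appendices.

\begin{theorem}\label{thm:rep}
{\bf (Representation by Order)} Let $p$ be a Nash equilibrium of a game of
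order $d\ge1$, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $s\ge2md^2/\epsilon$, every point closest to $p$ in
$\ell_\infty$ on the uniform grid with $s$ steps is a rounding of $p$ and an
$\epsilon$-WSNE.
\item[(b)] If $m=2$ and $s\ge\pi d/(2\arcsin\epsilon)$, moving each $p_i$ to a
point of nearest angle on the Chebyshev grid with $s$ steps gives a rounding
of $p$ that is an $\epsilon$-WSNE.
\end{enumerate}
\end{theorem}

Part (b) is asymptotically optimal, even for the existence of a single
well-supported equilibrium.

\begin{theorem}\label{thm:ws}
{\bf (Optimal Grids for Well-Supported Equilibria)} For $m=2$, $d\ge2$ and
$0<\epsilon<1$,
\[
\max\Bigl\{d+1,\ \frac{\pi(d-107\ln d)}{2\arcsin\epsilon}\Bigr\}
\le\Sws(d,\epsilon)-1\le
\Bigl\lceil\frac{\pi d}{2\arcsin\epsilon}\Bigr\rceil .
\]
In particular, $\Sws(d,\epsilon)=d+2$ whenever
$\cos\frac{\pi}{2d+2}\le\epsilon<1$.
\end{theorem}

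For example, every two-action game of order two has a $(\sqrt3/2)$-WSNE that
uses only the probabilities $0,\frac14,\frac34,1$. No set of three
probabilities guarantees any $\epsilon<1$. The proof also determines where the
points of a good grid must lie.

\begin{corollary}\label{cor:arcsine}
{\bf (Arcsine Law)} Fix $0<\epsilon<1$. Let $\Gamma_d$ be two-action grids that
are $(d,\epsilon)$-sufficient for WSNE, with
$|\Gamma_d|/\Sws(d,\epsilon)\to1$ as $d\to\infty$. Then the uniform
distribution on $\Gamma_d$ converges weakly to the distribution with density
$1/(\pi\sqrt{z(1-z)})$.
\end{corollary}

For ordinary approximate equilibria the constant changes. The single point
$1/2$ suffices when $\epsilon\ge1/2$, and the next theorem covers all smaller
$\epsilon$.

\begin{theorem}\label{thm:ne}
{\bf (Optimal Grids for Approximate Equilibria)} For $m=2$ and every fixed
$0<\epsilon<1/2$,
\[
\lim_{d\to\infty}\frac{\Sne(d,\epsilon)}{d}
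=\frac{\arcsin(1-2\epsilon)}{\arcsin(2\epsilon)} .
\]
\end{theorem}

The numerator appears because players can afford to stay in
$[\epsilon,1-\epsilon]$. The denominator appears because a player who mixes
evenly tolerates a payoff difference of $2\epsilon$. Staying away from pure
strategies matters much more for the uniform grid, whose widest angles are at
its ends.

\begin{theorem}\label{thm:unif}
{\bf (The Cost of Uniform Spacing)} Let $m=2$, and consider the uniform grid
with $s$ steps.
\begin{enumerate}
\item[(a)] Let $d\ge2$ and $0<\epsilon<1$. The grid is
$(d,\epsilon)$-sufficient for WSNE if $s\ge4d^2/\epsilon$, and only if
$s\ge d^2/(107\arcsin\epsilon)$.
\item[(b)] There are absolute constants $c>0$ and $d_0$ such that the
following holds for $d\ge d_0$ and $0<\epsilon\le1/10$. With
$s^*\equiv\min\{d^2/\epsilon,\,d/\epsilon^{3/2}\}$, the grid is
$(d,\epsilon)$-sufficient for NE if $s\ge4s^*$, and only if $s\ge c\,s^*$.
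\end{enumerate}
\end{theorem}

\section{Algorithmic Implications}

For fixed $m$, $d$ and $\epsilon$, Theorem~\ref{thm:rep}(a) gives each player
a domain of constant size, whatever the graph. Exhaustive search therefore
lists an $\epsilon$-WSNE next to every exact equilibrium in $2^{O(n)}$ times
polynomial time. This includes the time to find the ranges by enumeration. The
grid of \citet{BBP} has $2^{\Theta(n\log\log n)}$ joint strategies.

Small domains do not make the search easy. For two-action poly-matrix games,
\citet{DFHM22} showed that a $1/3$-WSNE can be found in polynomial time, and
that every smaller constant is PPAD-hard. For two-action graphical games,
\citet{DFHM23} obtained hardness for every $\epsilon<1$, using cliques whose
size grows as $\epsilon\to1$. One gadget from our lower bounds shows that
cliques of size three are enough.

\begin{theorem}\label{thm:ppad}
{\bf (Hardness at Order Two)} For every fixed $0<\epsilon<1$, it is PPAD-hard
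to find an $\epsilon$-WSNE of a two-action GMhG of order two with payoffs in
$[0,1]$.
\end{theorem}

\section{More Actions: Generalizing the Chebyshev Grid}

For $m>2$, we discretize the square roots of the probabilities.

\begin{theorem}\label{thm:m}
{\bf (Optimal Grids for $m$ Actions)} Fix $m\ge2$. For $d\ge1$ and
$0<\epsilon<1$, there is a grid of size $O_m((d/\epsilon)^{m-1})$ on which
every Nash equilibrium of every game of order $d$ has a rounding that is an
$\epsilon$-WSNE. Conversely, if $d$ exceeds an absolute constant and
$\epsilon\le1/(10m)$, every grid that is $(d,\epsilon)$-sufficient for NE has
size $\Omega_m((d/\epsilon)^{m-1})$.
\end{theorem}

\section{Concluding Remarks and Open Problems}

The order of a game bounds how finely any player can perceive the mixed
strategies of the others. Our results show that, in the worst case, this
resolution is also what a grid must provide. Several questions remain.
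\begin{itemize}
\item What is the optimal grid size as a joint function of the order and the
number of players?
\item Does Theorem~\ref{thm:m} have a sharp constant for $m\ge3$? One would
expect a covering problem on the sphere to appear.
\item What is the smallest $\epsilon$ for which an $\epsilon$-NE of a
two-action game of order two can be found in polynomial time?
Theorem~\ref{thm:ppad} settles only the well-supported version.
\end{itemize}

\appendix

\section{Lemmas for the Upper Bounds and Proof of Theorem~\ref{thm:rep}}

We use two classical facts \citep[Section 5.1]{BE}.
\begin{itemize}
\item \emph{Markov's inequality.} If a real polynomial $P$ of degree at most
$d$ has $|P|\le1$ on $[0,1]$, then $|P'|\le2d^2$ on $[0,1]$.
\item \emph{The Bernstein--Szeg\H{o} inequality.} If a real trigonometric
polynomial $G$ of degree at most $D$ has $|G|\le1$, then
$|G'|\le D\sqrt{1-G^2}$. Hence $\arcsin G$ is $D$-Lipschitz.
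\end{itemize}
Define the \emph{gain}
$g_{i,x,y}(p)\equiv(M_i(y,p_{-i})-M_i(x,p_{-i}))/R_i$, or $0$ if $R_i=0$. In a
game of order $d$, it is a polynomial of total degree at most $d$ in the
probabilities. It lies in $[-1,1]$ at every joint mixed strategy.

\begin{lemma}\label{lem:diff}
{\bf (Gain Differences)} For every such gain $g$ and all joint mixed
strategies $p,q$,
\begin{align}
|g(p)-g(q)|&\le4d^2\max_j\TV(p_j,q_j),\label{eq:markov}\\
|\arcsin g(p)-\arcsin g(q)|&\le d\,\max_j\rho(p_j,q_j).\label{eq:szego}
\end{align}
\end{lemma}
\begin{proof}
Assume $p\ne q$. Let $\delta_j\equiv\TV(p_j,q_j)$ and
$\delta\equiv\max_j\delta_j$. Write $q_j-p_j=\delta_j(u'_j-v_j)$ with
distributions $u'_j,v_j$, and put $u_j\equiv v_j+(\delta_j/\delta)(u'_j-v_j)$.
Then $u$ and $v$ are joint mixed strategies with $q-p=\delta(u-v)$. Let $z$ be
any joint mixed strategy. Markov's inequality on the segment from $z$ to $u$
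gives $|\nabla g(z)\cdot(u-z)|\le2d^2$, and likewise for $v$. So
$|\nabla g(z)\cdot(q-p)|\le4d^2\delta$. Integrating from $p$ to $q$
gives~\eqref{eq:markov}.

Next let $\rho_j\equiv\rho(p_j,q_j)$ and $\rho^*\equiv\max_j\rho_j$. Choose a
unit vector $f_j$ orthogonal to $\sqrt{p_j}$ with
$\sqrt{q_j}=\sqrt{p_j}\cos(\rho_j/2)+f_j\sin(\rho_j/2)$. Let $z_j(\varphi)$ be
the coordinatewise square of $\sqrt{p_j}\cos(\varphi/2)+f_j\sin(\varphi/2)$.
This is a mixed strategy for every real $\varphi$, and it is affine in
$(\cos\varphi,\sin\varphi)$. For a positive integer $N$, put
$n_j\equiv\lfloor N\rho_j/\rho^*\rfloor$. Then
$G(\varphi)\equiv g((z_j(n_j\varphi))_j)$ is a trigonometric polynomial of
degree at most $dN$ with $|G|\le1$. Therefore
$|\arcsin G(\rho^*/N)-\arcsin G(0)|\le d\rho^*$. Since $G(0)=g(p)$ and
$G(\rho^*/N)\to g(q)$ as $N\to\infty$, we obtain~\eqref{eq:szego}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
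If $q$ is a rounding of the equilibrium $p$ and $q_i(x)>0$, then
$g_{i,x,y}(p)\le0$ for all $y$. We must show that $g_{i,x,y}(q)\le\epsilon$.

(a) Some grid point results from rounding each probability up or down. So a
closest point $q$ has $\|p-q\|_\infty<1/s$. Thus zero probabilities stay zero,
and $\TV(p_j,q_j)\le m/(2s)$. By~\eqref{eq:markov},
$g_{i,x,y}(q)\le2md^2/s\le\epsilon$.

(b) Pure strategies do not move, and $\rho(p_j,q_j)\le\pi/(2s)$.
By~\eqref{eq:szego}, $\arcsin g_{i,x,y}(q)\le\pi d/(2s)\le\arcsin\epsilon$.
\end{proof}

To obtain a single $\epsilon$-NE, it is better to start from a point other
than an exact equilibrium.

\begin{lemma}\label{lem:smooth}
{\bf (A Robust Center)} Let $0<\epsilon'<1/2$ and
$\alpha\equiv\arcsin(2\epsilon')$. Every two-action game of order $d$ has a
point $p\in[\epsilon',1-\epsilon']^n$ such that every $q$ with
$\max_j\rho(p_j,q_j)\le\alpha/d$ is an $(\epsilon'+\|p-q\|_\infty)$-NE.
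\end{lemma}
\begin{proof}
Write $g_i\equiv g_{i,0,1}$. Let $F(\varphi)\equiv\sin\min\{\varphi,\pi/2\}$
for $\varphi>0$. The function $1/F$ is convex, because the cosecant is convex
on $(0,\pi/2]$ and has derivative zero at $\pi/2$. For $0\le\tau\le\pi/2$,
define
\[
\psi(\tau)\equiv1-\frac{\epsilon'}{F(\alpha+\tau)},\qquad
\psi(-\tau)\equiv1-\psi(\tau).
\]
Both formulas give $\psi(0)=1/2$, so $\psi$ is continuous. Its values lie in
$[\epsilon',1-\epsilon']$. By Brouwer's theorem, there is a $p$ with
$p_i=\psi(\arcsin g_i(p))$ for all $i$.

Fix $i$ and let $\tau\equiv\arcsin g_i(p)$. By symmetry, assume $\tau\ge0$.
By~\eqref{eq:szego}, $|\arcsin g_i(q)-\tau|\le\alpha$. Consider the regret, in
units of $R_i$, of playing $p_i$ against $q_{-i}$. If $g_i(q)\ge0$, it is
\[
(1-p_i)\,g_i(q)\le(1-p_i)\,F(\alpha+\tau)=\epsilon'.
\]
If $g_i(q)<0$, then $\tau<\alpha$ and the regret is at most
$p_iF(\alpha-\tau)$. This is also at most $\epsilon'$, because convexity gives
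\[
(1-p_i)+\frac{\epsilon'}{F(\alpha-\tau)}
=\frac{\epsilon'}{F(\alpha+\tau)}+\frac{\epsilon'}{F(\alpha-\tau)}
\ge\frac{2\epsilon'}{F(\alpha)}=1 .
\]
Replacing $p_i$ by $q_i$ adds at most $|p_i-q_i|$ to the regret.
\end{proof}

\section{Which Gaps Can a Player Detect?}

Fix the order $d$, and let $0<\gamma\le1$. Call an interval
$[a,b]\subseteq[0,1]$ \emph{$\gamma$-visible} if some polynomial $P$ of degree
at most $d$ satisfies $|P|\le1$ on $[0,1]$, $P(a)\le-\gamma$ and
$P(b)\ge\gamma$. Define
\[
w_d(\varphi)\equiv\frac{\sin\varphi}{\sin\varphi+107/d}.
\]

\begin{lemma}\label{lem:visible}
{\bf (Visible Intervals)}
\begin{enumerate}
\item[(a)] An interval that contains a $\gamma$-visible interval is
$\gamma$-visible.
\item[(b)] The interval between consecutive points of the Chebyshev grid with
$d$ steps is $1$-visible.
\item[(c)] If $a<b$ and $[a,b]$ is not $\gamma$-visible, then
\begin{gather}
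b-a<\frac{\arcsin\gamma}{d}\Bigl(\sin\theta(z)+\frac{107}{d}\Bigr)
\quad\text{for all }z\in[a,b],\label{eq:gap}\\
\int_{\theta(a)}^{\theta(b)}w_d(\varphi)\,\mathrm d\varphi
\le\frac{2\arcsin\gamma}{d}.\label{eq:mass}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P$ witness that $[a',b']\subseteq[a,b]$ is visible. The affine map
$A$ with $A(a)=a'$ and $A(b)=b'$ has slope $\lambda\in(0,1]$. We have
$A(0)=a'-\lambda a\ge0$ and $A(1)=b'+\lambda(1-b)\le1$. So $P\circ A$ is a
witness for $[a,b]$.

(b) The Chebyshev polynomial $T(z)\equiv\cos(d\,\theta(z))$ has degree $d$ and
alternates between $1$ and $-1$ on these points.

(c) Let $\alpha\equiv\arcsin\gamma$. The statement is invariant under
$z\mapsto1-z$, so assume $a\le1/2$. We first show that $[a,b]$ is
$\gamma$-visible whenever
\begin{equation}\label{eq:suff}
b-a\ge\frac\alpha d\Bigl(\sin\theta(a)+\frac{100}d\Bigr).
\end{equation}
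If $d\le7$, then~\eqref{eq:suff} gives $b-a\ge2\gamma$, and
$P(z)=z-(a+b)/2$ is a witness.

Let $d\ge8$. For $j=1,\dots,d$, put $\theta_j\equiv(j-\frac12)\pi/d$, and let
$a_j$ and $b_j$ have angles $\theta_j-\alpha/d$ and $\theta_j+\alpha/d$. Then
$\{T(a_j),T(b_j)\}=\{-\gamma,\gamma\}$ and
$b_j-a_j=\sin\theta_j\sin(\alpha/d)$. Take the least $j$ with $a_j\ge a$,
which exists since $a_d\ge1/2$. Then $\theta(a_j)\le\theta(a)+\pi/d$. It
follows that $0\le\theta_j-\theta(a)\le5/d$ and $a_j-a\le\pi/(2d)$. Hence
\[
1\ge\lambda\equiv\frac{1-a_j}{1-a}\ge1-\frac\pi d\ge\frac1{1+6/d}.
\]
The map $A(z)\equiv1-\lambda(1-z)$ sends $[0,1]$ into itself. It sends $a$ to
$a_j$, and $b'\equiv a+(b_j-a_j)/\lambda$ to $b_j$. Moreover,
\[
b'-a\le\frac\alpha d\Bigl(\sin\theta(a)+\frac5d\Bigr)\Bigl(1+\frac6d\Bigr)
\le\frac\alpha d\Bigl(\sin\theta(a)+\frac{15}d\Bigr)\le b-a .
\]
One of $\pm T\circ A$ is a witness for $[a,b']$, and part (a) applies.

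Now suppose $[a,b]$ is not $\gamma$-visible, so that~\eqref{eq:suff} fails. By
(a) and (b), $\theta(b)-\theta(a)<2\pi/d<7/d$. Thus
$\sin\theta(a)\le\sin\theta(z)+7/d$ on $[a,b]$, which gives~\eqref{eq:gap}.
The integral in~\eqref{eq:mass} equals
$\int_a^b2\,\mathrm dz/(\sin\theta(z)+107/d)$. By~\eqref{eq:gap}, this
integrand is at most $2\alpha/(d(b-a))$.
\end{proof}

\section{Games That Avoid a Grid}

Call two mixed strategies $u,v$ \emph{$\gamma$-distinguishable} if, for some
action $x$, the interval with endpoints $u(x)$ and $v(x)$ is $\gamma$-visible.

\begin{definition}
Let $\beta>0$. A \emph{$(\gamma,\beta)$-refutation} of a grid $\Gamma$ is a
map $\phi:\Gamma\to\{0,1\}^m$ with the following property. For each
$u\in\Gamma$ there are actions $x,y$ with $u(x)\ge\beta$ such that
$\phi(v)_x=0$ and $\phi(v)_y=1$ for every $v\in\Gamma$ that is not
$\gamma$-distinguishable from $u$.
\end{definition}

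Thus a rough estimate $v$ of a player's strategy is enough to choose a payoff
vector $\phi(v)$ against which that strategy does badly. The basic example has
$m=2$. Suppose $[a,b]$ is $\gamma$-visible and $\Gamma\cap(a,b)=\emptyset$.
Reward only action $1$ if $v\le a$, and only action $0$ if $v\ge b$. By
Lemma~\ref{lem:visible}(a), points on opposite sides of the gap are
distinguishable. So
\begin{equation}\label{eq:gapref}
\text{such a gap yields a $(\gamma,\min\{b,1-a\})$-refutation.}
\end{equation}

\begin{lemma}\label{lem:trap}
{\bf (Grid Avoidance)} Suppose $\Gamma$ has a $(\gamma,\beta)$-refutation at
order $d$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $\epsilon<\gamma$, then $\Gamma$ is not
$(d,\epsilon)$-sufficient for WSNE.
\item[(b)] For every $0<\kappa<1$ there is a number $d_0(\kappa)$, depending
only on $\kappa$, with the following property. If $d\ge d_0(\kappa)$,
$(2+\kappa)\epsilon<\gamma$, $(2+\kappa)\epsilon\le1-\kappa$ and
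$(1+\kappa)\epsilon\le\beta$, then $\Gamma$ is not $(d,\epsilon)$-sufficient
for NE.
\end{enumerate}
\end{lemma}

We first build logic gates from auxiliary players, and then assemble the game.
Auxiliary players have two actions. If $m>2$, give them $m-2$ duplicates of
action $0$. The argument never uses the fact that they play on the grid.

\subsection{Wires and Gates}

Let $g$ be a function of other players' actions with values in $[-1,1]$. An
auxiliary player \emph{with gain $g$} receives $(1+g)/2$ for action $1$ and
$(1-g)/2$ for action $0$. A \emph{wire} is a set of auxiliary players with the
same gain. Its \emph{value} depends on their mixed strategies, and is $0$, $1$
or undefined. Its \emph{reading} is a bit that depends on their realized
actions. The details differ between the two parts of the lemma.
\begin{enumerate}
\item[(a)] A wire is one player. Its reading is her action, and its value is
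$c$ if she plays $c$ surely. Put $\gamma_0\equiv(\epsilon+\gamma)/2$ and
$\xi\equiv0$.
\item[(b)] Put $\gamma_0\equiv(2+\kappa)\epsilon$, $\xi\equiv\kappa/5$,
$\eta\equiv1/(2+\kappa)$ and $\omega\equiv(1/2-\eta)/2$. A wire has
$h\equiv\lceil1/(4\omega^2\xi)\rceil$ players. Its value is $c$ if each of
them plays $c$ with probability at least $1-\eta$. Its reading is $1$ exactly
when the fraction $Z$ of them playing $1$ exceeds $1/2$. By Chebyshev's
inequality, $|Z-\mathbb EZ|<\omega$ with probability at least $1-\xi$. Set
$d_0(\kappa)\equiv2h$.
\end{enumerate}
In both cases $\gamma_0<\gamma$ and $\gamma_0\le1-4\xi$. For the rest of this
appendix, \emph{equilibrium} means $\epsilon$-WSNE in case (a) and
$\epsilon$-NE in case (b). Every equilibrium has two properties.
\begin{enumerate}
\item[(W1)] A wire with expected gain at least $\gamma_0$ has value $1$. A
wire with expected gain at most $-\gamma_0$ has value $0$.
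\item[(W2)] If a wire's value is defined, its reading equals its value with
probability at least $1-\xi$.
\end{enumerate}
For (W1) in case (b), note that the worse action has probability at most
$\epsilon/\gamma_0=\eta$.

\begin{claim}\label{cl:gates}
The following gates can be built with order $2$ in case (a), and with order
$2h$ in case (b), so that their conditions hold in every equilibrium.
\begin{itemize}
\item Constants, and \textsc{not}, which negates a defined input.
\item \textsc{and}, whose output is $1$ if both inputs are $1$, and $0$ if
either input is $0$; and dually \textsc{or}.
\item \textsc{purify}, which has one input and two outputs. At least one
output is defined. If the input is defined, both outputs equal it.
\end{itemize}
\end{claim}
\begin{proof}
For a Boolean gate $f$, give the output wire the gain
$2f(\text{input readings})-1$. Whenever the condition prescribes an output,
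(W2) shows that $f$ takes that value with probability at least $1-2\xi$. The
expected gain then has the right sign and magnitude at least
$1-4\xi\ge\gamma_0$, so (W1) applies.

For \textsc{purify} in case (b), let $Z$ be the fraction of the input wire
that plays $1$. The first output has gain $1$ if $Z>1/2-\omega$, and $-1$
otherwise. The second has gain $1$ if $Z>1/2+\omega$, and $-1$ otherwise. If
$\mathbb EZ\ge1/2$, the first has value $1$. If $\mathbb EZ\le1/2$, the second
has value $0$. If the input has value $0$, then $\mathbb EZ\le1/2-2\omega$,
and both outputs have value $0$. Value $1$ is symmetric.

For \textsc{purify} in case (a), we must stay within order two. Take an even
integer $N\ge10/(1-\gamma_0)$. Add $N$ players with gain $2x-1$, where $x$ is
the action of the input player. Let $Z$ be the fraction of them playing $1$,
and let $\mu\equiv\mathbb EZ$. If the input is defined, $\mu$ equals its
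value. For each $c\in\{\frac12,\frac12+\frac1N,\dots,1\}$, add a wire with
gain
\[
1-2(1-Z/c)^2 .
\]
This lies in $[-1,1]$ and is a sum of terms that involve at most two players
each. Let the first output be the \textsc{or} of these wires. If $\mu=0$, all
their gains are $-1$, and the output has value $0$. If $\mu\ge1/2$, choose $c$
within $1/N$ of $\mu$. Then
\[
\mathbb E(1-Z/c)^2\le4\Bigl(\frac1{4N}+\frac1{N^2}\Bigr)\le\frac5N .
\]
So this wire has expected gain at least $1-10/N\ge\gamma_0$, and the output
has value $1$. For the second output, repeat the construction with $1-Z$ in
place of $Z$, and negate the result. It has value $1$ if $\mu=1$, and value
$0$ if $\mu\le1/2$. Together the two outputs meet the conditions.
\end{proof}

We need two consequences. First, a binary tree of \textsc{purify} gates turns
one wire into any number $L$ of wires, at most one of which is undefined. If
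the input is defined, they all equal it. Both facts follow by induction on the
tree. Second, for odd $L$, the \emph{majority} of $L$ wires is the \textsc{or},
over all sets of $(L+1)/2$ of them, of their \textsc{and}. If more than half
of the wires have value $c$, their majority has value $c$, whatever the others
do.

\subsection{Proof of Lemma~\ref{lem:trap}}

The game has $t\equiv4r|\Gamma|^2$ \emph{main players}, with $r$ chosen below.

\paragraph{Observers.} Let $(u,v)$ be an ordered pair of
$\gamma$-distinguishable points of $\Gamma$. There are an action $x$ and a
polynomial $P$ of degree at most $d$ such that $|P|\le1$ on $[0,1]$,
$P(u(x))\le-\gamma$ and $P(v(x))\ge\gamma$. For each set $S$ of $r$ main
players, add an \emph{observer} wire $(u,v,S)$ whose gain is $P$ evaluated at
the fraction of $S$ playing $x$. Expanding $P$ writes this gain as a sum of
terms that involve at most $d$ main players each.

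There are finitely many pairs, and $\gamma_0<\gamma$. By the law of large
numbers, we can choose $r$ so that every observer $(u,v,S)$ has expected gain
at most $-\gamma_0$ when all of $S$ use $u$, and at least $\gamma_0$ when all
of $S$ use $v$. Let $K$ be the number of observers.

\paragraph{Decoding.} Call $o\in\{0,1\}^K$ \emph{consistent} with
$q\in\Gamma^t$ if $o_{u,v,S}=0$ whenever $q_i=u$ for all $i\in S$, and
$o_{u,v,S}=1$ whenever $q_i=v$ for all $i\in S$.

\begin{claim}\label{cl:close}
If $o$ is consistent with both $q$ and $\hat q$, then $q_i$ and $\hat q_i$ are
$\gamma$-distinguishable for fewer than $t/4$ indices $i$.
\end{claim}
\begin{proof}
Otherwise some distinguishable pair $(u,v)$ equals $(q_i,\hat q_i)$ for all
$i$ in a set $S$ of size $r$. Then $o_{u,v,S}$ is both $0$ and $1$.
\end{proof}

Define a Boolean map $D$ as follows. On input $o$, it takes the first
$\hat q\in\Gamma^t$, in some fixed order, with which $o$ is consistent. It
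outputs the bits $\phi(\hat q_i)_x$ for all main players $i$ and actions $x$.
If there is no such $\hat q$, it outputs zeros.

\paragraph{Feedback.} Let $L\equiv4K+1$. Use \textsc{purify} trees to turn
each observer into $L$ wires. For $l=1,\dots,L$, feed the $l$-th wire of every
observer into a separate copy of a Boolean circuit for $D$. For each pair
$(i,x)$, let $B_{i,x}$ be the majority of the corresponding outputs of the $L$
copies. The payoff of main player $i$ for action $x$ is the reading of
$B_{i,x}$. This payoff is a sum of $m$ tables, one for each of these wires.
The game is now complete. It has order $d$ and payoffs in $[0,1]$.

\paragraph{No equilibrium is on the grid.} Suppose that in some equilibrium
the main players use $q\in\Gamma^t$. Each observer sends an undefined wire to
at most one copy of the circuit. So at least $L-K>3L/4$ copies have all their
inputs defined. By (W1) and the choice of $r$, the input of each such copy is
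consistent with $q$. The copy therefore outputs $(\phi(\hat q_i))_i$ for some
$\hat q$, depending on the copy, to which Claim~\ref{cl:close} applies.

By averaging, there is a main player $i$ such that $\hat q_i$ is not
distinguishable from $q_i$ in at least $\frac34(L-K)>L/2$ of these copies. Let
$x,y$ be the actions that the refutation provides for $u=q_i$. Then $B_{i,x}$
has value $0$ and $B_{i,y}$ has value $1$. By (W2), the expected payoff of $y$
exceeds that of $x$ by at least $1-2\xi$. Yet $q_i(x)\ge\beta>0$.

In case (a), the difference is $1>\epsilon$, a contradiction. In case (b), the
regret of player $i$ is at least
$\beta(1-2\xi)\ge(1+\kappa)(1-2\kappa/5)\,\epsilon>\epsilon$, again a
contradiction. \qed

\section{Proofs of Theorems~\ref{thm:ws}--\ref{thm:m}}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
The upper bound follows from Theorem~\ref{thm:rep}(b) and the existence of a
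Nash equilibrium.

Let $\Gamma$ be $(d,\epsilon)$-sufficient for WSNE. It contains $0$ and $1$,
because a player may always receive $1$ for one action and $0$ for the other.
Its points cut $[0,1]$ into $s=|\Gamma|-1$ closed intervals.
By~\eqref{eq:gapref} and Lemma~\ref{lem:trap}(a), none of them is
$\gamma$-visible for any $\gamma\in(\epsilon,1]$.

If $s\le d$, one of the intervals contains two of the $d+1$ points of the
Chebyshev grid with $d$ steps. It is then $1$-visible by
Lemma~\ref{lem:visible}(a,b). Hence $s\ge d+1$.

Summing~\eqref{eq:mass} over the intervals and letting
$\gamma\downarrow\epsilon$ gives $(2s/d)\arcsin\epsilon\ge\int_0^\pi w_d$.
Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$,
\[
\int_0^\pi(1-w_d)
\le2\int_0^{\pi/2}\frac{107/d}{2\varphi/\pi+107/d}\,\mathrm d\varphi
=\frac{107\pi}{d}\ln\Bigl(1+\frac d{107}\Bigr)\le\frac{107\pi\ln d}{d}.
\]
This gives the other lower bound. Finally, $\epsilon\ge\cos\frac\pi{2d+2}$
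means that $\arcsin\epsilon\ge\frac{\pi d}{2d+2}$. The upper bound on
$\Sws-1$ is then at most $d+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arcsine}]
Let $J\subseteq(0,\pi)$ be an open interval that contains $N_J$ angles of
$\Gamma_d$. These cut $J$ into $N_J+1$ pieces. As in the last proof,
\eqref{eq:mass} gives $N_J+1\ge\frac{d}{2\arcsin\epsilon}\int_Jw_d$. Since
$w_d\to1$ boundedly on $(0,\pi)$, we get
$\liminf N_J/|\Gamma_d|\ge|J|/\pi$. This holds for every $J$, so the
distribution of the angles converges weakly to the uniform distribution on
$[0,\pi]$. Its image under $\varphi\mapsto\sin^2(\varphi/2)$ has the stated
density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ne}]
For $z<1/2$, the angles of $[z,1-z]$ form an interval of length
$2\arcsin(1-2z)$.

For the upper bound, let $d>1/\epsilon$, $\epsilon'\equiv\epsilon-1/d$ and
$\alpha\equiv\arcsin(2\epsilon')$. Divide $[\epsilon',1-\epsilon']$ into
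$s\equiv\lceil d\arcsin(1-2\epsilon')/\alpha\rceil$ pieces of equal angle, and
let $\Gamma$ consist of their $s+1$ endpoints. Take $p$ from
Lemma~\ref{lem:smooth}, and move each $p_j$ to a point $q_j\in\Gamma$ of
nearest angle. Then $\rho(p_j,q_j)\le\alpha/d$ and
$|p_j-q_j|\le\alpha/(2d)<1/d$. So $q$ is an $\epsilon$-NE. As $d\to\infty$,
$(s+1)/d$ tends to the stated limit.

For the lower bound, fix $\kappa>0$ so small that
$\gamma\equiv2(1+\kappa)\epsilon\le1-\kappa$. Put
$\beta\equiv(1+\kappa)\epsilon<1/2$. Let $d\ge d_0(\kappa)$, and let $\Gamma$
be $(d,\epsilon)$-sufficient for NE. Its points cut $[\beta,1-\beta]$ into at
most $|\Gamma|+1$ intervals. By~\eqref{eq:gapref} and
Lemma~\ref{lem:trap}(b), none of them is $\gamma$-visible.
By~\eqref{eq:mass},
\[
\frac{|\Gamma|+1}{d}\ge\frac1{2\arcsin\gamma}
\int_{\theta(\beta)}^{\theta(1-\beta)}w_d .
\]
As $d\to\infty$, the right-hand side tends to
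$\arcsin(1-2\beta)/\arcsin\gamma$. Now let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
(a) Sufficiency follows from Theorem~\ref{thm:rep}(a). If the grid is
sufficient, then by~\eqref{eq:gapref} and Lemma~\ref{lem:trap}(a), $[0,1/s]$
is not $\gamma$-visible for any $\gamma>\epsilon$. Apply~\eqref{eq:gap} with
$z=0$, and let $\gamma\downarrow\epsilon$.

(b) By part (a), $s\ge4d^2/\epsilon$ is sufficient. Suppose instead that
$s\ge4d/\epsilon^{3/2}$. Take $p$ from Lemma~\ref{lem:smooth} with
$\epsilon'=\epsilon/2$, and let $q_j$ be a grid point nearest to $p_j$. Then
$|p_j-q_j|\le1/(2s)\le\epsilon/8$. Between $p_j$ and $q_j$ we have
$\theta'(z)=(z(1-z))^{-1/2}\le\sqrt{8/\epsilon}$. Thus
$\rho(p_j,q_j)\le\sqrt{2/\epsilon}\,/s\le\epsilon/d\le(\arcsin\epsilon)/d$,
and $q$ is an $\epsilon$-NE.

For necessity, take $\kappa=1/2$, $d_0=d_0(1/2)$ and $\gamma=3\epsilon$. Let
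$a<b$ be consecutive grid points with $2\epsilon\in[a,b]$. Then
$\min\{b,1-a\}\ge2\epsilon$. If the grid is sufficient, \eqref{eq:gapref} and
Lemma~\ref{lem:trap}(b) show that $[a,b]$ is not $\gamma$-visible.
By~\eqref{eq:gap} with $z=2\epsilon$,
\[
\frac1s<\frac{\arcsin(3\epsilon)}d\Bigl(2\sqrt{2\epsilon}+\frac{107}d\Bigr)
=O(1/s^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
An instance of \textsc{Pure-Circuit} is a network of \textsc{nor} and
\textsc{purify} gates, possibly with cycles, in which each node is the output
of exactly one gate. The task is to give each node the value $0$, $1$ or
undefined so that all gate conditions hold. The conditions are those of
Claim~\ref{cl:gates}, with \textsc{nor} being \textsc{or} followed by
\textsc{not}. \citet{DFHM22} proved that this problem is PPAD-complete.

Use one player per node, and implement each gate by case (a) of
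Claim~\ref{cl:gates} with $\gamma=1$. For fixed $\epsilon$, each gadget has
constant size and rational payoffs. The game has order two and payoffs in
$[0,1]$. In any $\epsilon$-WSNE, the values of the node players solve the
instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:m}]
Let $s\equiv\lceil2d\sqrt m/\epsilon\rceil$. Let $\Gamma$ consist of the
vectors $(z_x^2/\|z\|_2^2)_x$, for $z\in\{0,\dots,s\}^m$ with $\max_xz_x=s$.
It has at most $m(s+1)^{m-1}$ points. Given an equilibrium $p$, scale
$\sqrt{p_j}$ so that its largest coordinate is $s$, and round each coordinate
to a nearest integer. Let $q_j\in\Gamma$ be the resulting point. Zero
coordinates stay zero. We moved a vector of length at least $s$ by at most
$\sqrt m/2$, so
\[
\rho(p_j,q_j)\le2\arcsin\frac{\sqrt m}{2s}\le\frac{\pi\sqrt m}{2s}
\le\frac\epsilon d .
\]
As in the proof of Theorem~\ref{thm:rep}, \eqref{eq:szego} shows that $q$ is
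an $\epsilon$-WSNE.

For the converse, take $\kappa=1/2$, $d\ge d_0(1/2)$, $\gamma=3\epsilon$ and
$\delta\equiv108\arcsin(3\epsilon)/d$. By~\eqref{eq:gap}, every interval of
length at least $\delta$ is $\gamma$-visible. Let $Q$ be the set of mixed
strategies with all probabilities at least $1/(2m)$. Suppose that some
$p^*\in Q$ has $\|u-p^*\|_\infty\ge m\delta$ for all $u$ in a grid $\Gamma$.
Set $\phi(v)_x=1$ if $v(x)<p^*(x)$, and $\phi(v)_x=0$ otherwise.

Let $u\in\Gamma$. The coordinates of $u-p^*$ sum to zero, so there are $x,y$
with $u(x)\ge p^*(x)+\delta$ and $u(y)\le p^*(y)-\delta$. If $v$ is not
distinguishable from $u$, then $\|u-v\|_\infty<\delta$. Thus $\phi(v)_x=0$ and
$\phi(v)_y=1$. So $\phi$ is a $(\gamma,1/(2m))$-refutation, and
Lemma~\ref{lem:trap}(b) shows that $\Gamma$ is not sufficient.

Hence, for a sufficient grid, the $\ell_\infty$ balls of radius $m\delta$
around its points cover $Q$. The projection of $Q$ onto the first $m-1$
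coordinates has volume $2^{-(m-1)}/(m-1)!$. Therefore
\[
|\Gamma|\ge\frac1{(m-1)!\,(4m\delta)^{m-1}}
=\Omega_m\bigl((d/\epsilon)^{m-1}\bigr).\qedhere
\]
\end{proof}

\end{document}
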